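# Free Euler–Maruyama Beyond the Explosion Time: Examples Where the Large-N and Step-Size Limits Do Not Commute

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free Euler–Maruyama method (fEMM) is run on $N\times N$ random matrices, so it involves two limits: large $N$ and small step size. We study driftless equations $dX_t=b(X_t)\,dW_t\,b(X_t)$ with $b$ globally Lipschitz, $b(x)^2\ge\lambda x^2$ for some $\lambda>0$, and $b(X_0)\neq0$. The free solution has a finite lifetime $t_*$ in $L_2$, whereas the matrix solutions and fEMM exist for all time. If $b(x)^2\ge\lambda(1+x^2)$, we prove that at every time $T>t_*$ all the spectral mass of fEMM escapes to infinity as the step size tends to zero. The spectral distributions of the matrix solutions remain tight, so the two limits do not commute. For $b(x)=x$ and an invertible, symmetrically distributed $X_0$, approximated by uniformly invertible matrices, we compute both iterated limits. They agree exactly when $T\le t_*$. For $T>t_*$ one is the law of $(X_0^{-1}-W_T)^{-1}$ and the other is $\frac12\delta_0+\frac12\delta_\infty$.

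**AMS Codes** 46L54, 60B20, 60H35, 65C30

## 1 Introduction

Free stochastic differential equations (fSDEs) describe matrix diffusions of large dimension. Their calculus is due to Biane and Speicher [2]. Kargin [8] proved local existence and solved several examples, among them $dX_t=X_t\,dW_t\,X_t$, which explodes in finite time although its coefficients are linear.

Schlüchtermann and Wibmer [12] introduced fEMM and obtained strong order $\frac12$ for Lipschitz coefficients. They also argued that the limits $N\to\infty$ and $\Delta t\to0$ commute in distribution. Theta methods [11] and Milstein-type methods [13] followed. Wei and Yin [14] proved global existence, and convergence of the matrix model, for locally operator Lipschitz coefficients under growth conditions. For the equation

$$dX_t=b(X_t)\,dW_t\,b(X_t)\tag{1}$$

their growth condition reads $b(x)^2b(y)^2\le C(1+x^2+y^2)$. All of these convergence results concern time intervals on which the free solution exists.

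The Lipschitz hypothesis of [12] allows $b$ to grow linearly, and then the free solution can explode. The matrix equation does not explode, and for every $N$ its Euler scheme converges in probability at all times. Moreover, fEMM produces a bounded operator at every step. One might therefore expect the limits to commute after the explosion as well, so that fEMM would continue the solution in distribution.

We show that this extension is false. If $b$ is Lipschitz and $b(x)^2\ge\lambda(1+x^2)$, then for every bounded initial value fEMM loses all its spectral mass to infinity at every fixed time after the explosion (Theorem 6.1). The matrix solutions lose none. For Kargin's equation with an invertible, symmetrically distributed initial value, fEMM instead converges to a spurious limit (Theorem 7.1). Half of the spectrum goes to zero and half to infinity, whatever the initial law and the time $T>t_*$. To our knowledge these are the first examples in which the two limits differ in distribution.

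The closest classical result is due to Hutzenthaler, Jentzen and Kloeden [7]. For superlinear coefficients they showed that the Euler scheme can enter a region of runaway growth, which makes its moments diverge. We borrow the idea of such a trapping region. Classically it is entered with vanishing probability, so convergence in distribution survives [5]. In the free setting the trapped part of the spectrum acts on the rest and draws more of it into the trap. Proving this feedback is the main work. The weights $\frac12$ come from a separate ingredient, a pair of monotone quantities of the discrete scheme.

Sections 2 and 3 fix the setting. Section 4 gives a resolvent formula for one step, and Section 5 describes the two limits. The general divergence theorem is proved in Section 6, and Section 7 treats the examples. The large-$N$ limit of Kargin's matrix equation is computed in the appendix.

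## 2 Free Stochastic Calculus

### 2.1 Free Probability Theory

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and put $\|X\|_2=\varphi(X^*X)^{1/2}$. The law of a self-adjoint operator is its spectral distribution under $\varphi$. We regard laws as probability measures on the compact space $\mathbb R\cup\{\infty\}$, with weak convergence.

We use the following standard fact ([6], [10, Chapter 9]). Let $S$ be centered semicircular of variance $h$ and free from $X\in\mathcal A^{sa}$. Let $E_X$ be the conditional expectation onto $W^*(X)$. If $B\in W^*(X)$ has positive invertible imaginary part, then

$$E_X[(B+S)^{-1}]=(B-hg)^{-1},\qquad g=\varphi\big((B+S)^{-1}\big),\quad \operatorname{Im}g<0.\tag{2}$$

### 2.2 Free Brownian Motion and Stochastic Integration

A free Brownian motion $(W_t)$ starts at zero, and $W_t-W_s$ is centered semicircular of variance $t-s$ and free from the past. Adapted integrands satisfy the isometry [2]

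$$\Big\|\int_0^t u_s\,dW_s\,v_s\Big\|_2^2=\int_0^t\|u_s\|_2^2\|v_s\|_2^2\,ds .$$

A Lipschitz function on $\mathbb R$, applied by functional calculus, is Lipschitz for $\|\cdot\|_2$ with the same constant.

## 3 The fSDE and Its Lifetime

Throughout, $b:\mathbb R\to\mathbb R$ is Lipschitz and $\beta=b^2$ satisfies

$$\lambda x^2\le\beta(x)\le\bar\lambda(1+x^2),\qquad 0<\lambda\le1\le\bar\lambda .\tag{3}$$

The initial value $X_0\in\mathcal A^{sa}$ is free from $W$, and $b(X_0)\ne0$.

The map $X\mapsto b(X)\otimes b(X)$ is Lipschitz on bounded sets of self-adjoint elements of $L_2(\varphi)$. By the isometry and Picard iteration, (1) has a unique maximal $L_2(\varphi)$-valued solution on an interval $[0,t_*)$. Its second moment $m(t)=\varphi(X_t^2)$ satisfies $m'(0)>0$ and

$$m'(t)=\varphi(\beta(X_t))^2\ge\lambda^2m(t)^2 .$$

Hence $t_*<\infty$ and $m(t)\to\infty$ as $t\uparrow t_*$. We call $t_*$ the *explosion time*.

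## 4 A Resolvent Formula for One Step

In this section, functions inside $\varphi$ are evaluated at $X$.

**Lemma 4.1.** Let $X\in\mathcal A^{sa}$ with $b(X)\ne0$, let $S$ be as in (2), and put $X^+=X+b(X)Sb(X)$. For each $\omega>0$ there is a unique $\xi=v+iw$ with $v>0$ such that

$$\xi=h\varphi(\omega\beta/D),\qquad D(x)=1-i\omega x+\omega\xi\beta(x).\tag{4}$$

It depends continuously on $\omega$, and

$$\varphi\big((1-i\omega X^+)^{-1}\big)=\varphi(1/D).\tag{5}$$

Moreover,

$$1=h\varphi\Big(\frac{\beta\,(\omega/v+\omega^2\beta)}{|D|^2}\Big),\qquad |w|\le\sqrt{\omega v/\lambda}.\tag{6}$$

*Proof.* Suppose first that $b(X)$ is invertible, and put $B=(X+i/\omega)\beta(X)^{-1}$. Then
$$1-i\omega X^+=-i\omega\, b(X)(B+S)b(X),$$
so (2) gives (4) and (5) with $\xi=ihg$.

In general, approximate $b$ uniformly by Borel functions bounded away from zero. Since $\operatorname{Re}D\ge1$, the corresponding $\xi$ are bounded, and any limit point satisfies (4) and (5). Equation (4) forces $v>0$ in the limit.

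As a function of $\xi$, the right side of (4) is a bounded holomorphic self-map of the right half-plane. By the Schwarz lemma it has at most one fixed point. Continuity follows from uniqueness and local boundedness.

The real part of (4) is the identity in (6). It implies
$$\kappa:=h\varphi(\omega^2\beta^2/|D|^2)\le1,\qquad h\varphi(\omega^2\beta/|D|^2)\le\omega v .$$
The imaginary part reads $w(1+\kappa)=h\varphi(\omega^2\beta x/|D|^2)$. The bound on $w$ follows from Cauchy–Schwarz and $x^2\le\beta/\lambda$. ∎

## 5 The Free Euler–Maruyama Method and Its Two Limits

**Definition 5.1 (fEMM, [12]).** For a step size $h>0$, put $\overline X_0=X_0$ and

$$\overline X_{k+1}=\overline X_k+b(\overline X_k)\,(W_{(k+1)h}-W_{kh})\,b(\overline X_k).$$

We write $\overline\mu_k$ for the law of $\overline X_k$.

For the matrix model, let $W_t^N=(G_t+G_t^{\mathsf T})/\sqrt{2N}$, where $G$ has independent standard Brownian entries. Let $X_0^N$ be deterministic real symmetric matrices, bounded in norm, whose empirical spectral distributions converge to the law of $X_0$. With these data, (1) and Definition 5.1 define $X_t^N$ and $\overline X_k^N$. Their *expected* empirical spectral distributions are $\mu_t^N$ and $\overline\mu_k^N$. The normalized matrix trace is $\operatorname{tr}$.

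**Lemma 5.2.** The solution $X^N$ exists for all time, and for every $T$ the family $(\mu_T^N)_N$ is tight on $\mathbb R$.

*Proof.* For symmetric $M$ we have $dW^NM\,dW^N=((\operatorname{tr}M)I+M/N)\,dt$. Put
$$V(X)=\tfrac12\operatorname{tr}\log(1+X^2)=\operatorname{Re}\operatorname{tr}\log(X-i),\qquad M=\beta(X)(X-i)^{-1}=M_1+iM_2,$$
where $M_1=X\beta(X)(1+X^2)^{-1}$ and $0\le M_2\le\bar\lambda$. By Itô's formula, the drift of $V(X_t^N)$ is

$$-\tfrac12\operatorname{Re}\big[(\operatorname{tr}M)^2+\operatorname{tr}(M^2)/N\big]\le\bar\lambda^2-\tfrac12\big[(\operatorname{tr}M_1)^2+\operatorname{tr}(M_1^2)/N\big].$$

The coefficients are locally Lipschitz, $V\ge0$, and $V(X)\to\infty$ as $\|X\|\to\infty$. Stopping at large norms therefore excludes explosion. Fatou's lemma gives

$$\mathbb E V(X_T^N)+\tfrac12\mathbb E\int_0^T\big[(\operatorname{tr}M_1)^2+\operatorname{tr}(M_1^2)/N\big]dt\le V(X_0^N)+\bar\lambda^2T,\tag{7}$$

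which implies tightness. ∎

Fix $T$ and let $h=T/n$. Both inner limits exist for every $T$:

$$\mu_T^N\ \xleftarrow{\ \ n\to\infty\ \ }\ \overline\mu_n^N\ \xrightarrow{\ \ N\to\infty\ \ }\ \overline\mu_n .$$

The left arrow holds because the Euler scheme converges in probability for a non-exploding SDE with locally Lipschitz coefficients [5]. The right arrow follows from asymptotic freeness [1, Section 5.4] and polynomial approximation of $b$. The question is whether $\lim_N\mu_T^N=\lim_n\overline\mu_n$.

Before the explosion, the $L_2$ Gronwall estimate in the strong convergence proof of [12] applies. Running it up to the first step at which $\|\overline X_k\|_2>\|X_T\|_2+1$ gives, for small $h$,

$$\max_{kh\le T}\|\overline X_k-X_{kh}\|_2\le C_T\sqrt h,\qquad T<t_* .\tag{8}$$

## 6 Divergence Results

**Theorem 6.1.** In the setting of Section 3, assume also that $\beta(x)\ge\lambda(1+x^2)$. There is $\delta=\delta(\lambda,\bar\lambda)>0$ such that, for every $T>t_*$ and all sufficiently small $h$,

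$$\sup_{nh\ge T}\ \overline\mu_n\big([-h^{-1/2},h^{-1/2}]\big)\le 2h^\delta/\lambda .$$

In particular, for $h=T/n$ we have $\lim_n\lim_N\overline\mu_n^N=\delta_\infty$. In contrast, every limit point of $\lim_n\overline\mu_n^N$ as $N\to\infty$ is a probability measure on $\mathbb R$.

The preparatory statements below need only (3). We write $\Lambda=\log(1/h)$ and take $h$ small. Positive constants $c,C$ may depend on $b$, $X_0$ and fixed times, but not on $h$, $k$ or $N$. Put

$$f_\omega(x)=\frac{\omega^2x^2}{1+\omega^2x^2},\qquad e_\omega=f_\omega(1-f_\omega),\qquad F_k(\omega)=\varphi(f_\omega(\overline X_k)),\qquad m_k=\varphi(\overline X_k^2).$$

Thus $F_k(\omega)$ is a smoothed version of the mass outside $[-1/\omega,1/\omega]$. It increases with $\omega$. If $m_k>0$, then $F_k(\omega)/\omega^2$ decreases strictly from $m_k$ to $0$. By (5) with $X=\overline X_k$,
$$F_{k+1}(\omega)=1-\varphi\big(\operatorname{Re}(1/D)\big).$$

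### 6.1 A trap at infinity

**Lemma 6.2.** There is a constant $A=A(\lambda)\ge200/\lambda$ such that $hF_k(r)\ge A^2r^2$ implies

$$F_{k+1}(r)-F_k(r)\ge\tfrac12\varphi(e_r(\overline X_k)).$$

*Proof.* Apply Lemma 4.1 with $\omega=r$, and suppose that $v\le2r/\lambda$. Then $|\xi|\le4r/\lambda$ by (6), so $|D|\le C(1+r^2\beta)$. The identity in (6) gives

$$1\ge c\,h\varphi\Big(\frac{\beta}{1+r^2\beta}\Big)\ge c\lambda\frac{hF_k(r)}{r^2}\ge c\lambda A^2,$$

with $c$ depending only on $\lambda$. This is false for large $A$. Hence $v>2r/\lambda$, and
$$\operatorname{Re}(1/D)\le1/\operatorname{Re}D\le(1+2r^2x^2)^{-1}.$$
Finally, $(1+r^2x^2)^{-1}-(1+2r^2x^2)^{-1}\ge\frac12e_r(x)$. ∎

When $hm_k>A^2$, define $r_k>0$ by $hF_k(r_k)=A^2r_k^2$. Then $r_k\le\sqrt h$. By Lemma 6.2, $r_k$ is nondecreasing in $k$. For $r\le r_k$, the sequence $(F_j(r))_{j\ge k}$ is also nondecreasing.

**Lemma 6.3.** Let $k_*$ be the first $k$ with $hm_k\ge2A^2$. Then $\limsup_{h\to0}hk_*\le t_*$ and $r_{k_*}\ge h^C$.

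*Proof.* Put $q_k=h\varphi(\beta(\overline X_k))\ge\lambda hm_k$. Freeness gives

$$m_{k+1}=m_k+q_k^2/h\ge m_k(1+\lambda q_k)\ge m_k(1+\lambda^2hm_k).\tag{9}$$

From a value at least $m$, the second moment therefore reaches $2m$ within $\lceil1/(\lambda^2hm)\rceil$ steps. If $m_k\ge1$, summing these times gives
$$k_*\le k+2/(\lambda^2hm_k)+C\Lambda .$$
Take $k=\lfloor t/h\rfloor$ with $t<t_*$, use (8), and let $t\uparrow t_*$. This proves the first claim.

For the second claim put $u_k=1+\varphi(\overline X_k^4)$. With functions evaluated at $\overline X_k$, freeness gives

$$u_{k+1}=u_k+4h\varphi(x^2\beta)\varphi(\beta)+2h\varphi(x\beta)^2+2h^2\varphi(\beta^2)\varphi(\beta)^2 .$$

By Cauchy–Schwarz, (3) and (9), there is a fixed integer $p$ such that
$$u_{k+1}/u_k\le1+Cq_k+Cq_k^2\le(1+\lambda q_k)^p\le(m_{k+1}/m_k)^p\qquad(k\ge1).$$
We have $u_1\le C$, $m_1\ge ch$ and $m_{k_*}\le C/h$, so $u_{k_*}\le h^{-C}$. The inequality $F_k(r)\ge r^2m_k-r^4u_k$ now gives $r_{k_*}\ge u_{k_*}^{-1/2}$. ∎

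### 6.2 Escape of the spectrum

So far we know only that the trapped mass is at least a power of $h$. The next proposition shows that this is enough to affect the whole spectrum. Put

$$\chi_r(x)=\frac{\beta(x)}{(1+x^2)(1+r^2x^2)} .$$

**Proposition 6.4.** There is $\delta=\delta(\lambda,\bar\lambda)>0$ with the following property. If $t_*<T_1<T_2$ and $h$ is small, then some $k$ with $T_1\le kh\le T_2$ satisfies $\varphi(\chi_{r_k}(\overline X_k))\le h^\delta$.

*Proof.* **Step 1: a block on which the trap hardly grows.** Put $J=h^{-1/4}$ and $K=\lceil J\Lambda^2\rceil$. The time interval contains at least $c/(hK)$ consecutive blocks of $K$ steps. By Lemma 6.3, the total increase of $\log r_k$ over them is at most $C\Lambda$. So some block $[l,l+K]$ satisfies
$$\log(r_{l+K}/r_l)\le ChK\Lambda=o(1).$$
Set
$$r=r_l,\qquad \rho=Ar,\qquad R=Jr\le h^{1/4},\qquad d_k=F_{k+1}(r)-F_k(r).$$
In the rest of the proof $l\le k<l+K$. By Lemma 6.2 and the definition of $r_k$,

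$$\varphi(e_r(\overline X_k))\le2d_k,\qquad \sum_kd_k\le\frac{A^2}{h}(r_{l+K}^2-r^2)\le Cr^2K\Lambda .\tag{10}$$

**Step 2: the parameter $\xi$ is almost constant.** We claim that, at every step of the block,

$$|\xi-\rho|\le\rho/20\qquad\text{for all }\omega\in[r,R].\tag{11}$$

Let $\varepsilon=\overline\mu_k(|x|>1/r)$. Since $|f_r-1_{|x|>1/r}|\le2e_r$, (10) gives $h\varepsilon=\rho^2(1+o(1))$.

On $|x|\le1/r$ we have $\beta\le\bar\lambda(1+4e_r/r^2)$ and $|D|\ge1$. This region therefore contributes at most $ChRK\Lambda=O(rh^{1/2}\Lambda^3)=o(r)$ to the right side of (4).

On $|x|>1/r$ we have $D/(\omega\beta)=\xi+\zeta(x)$ with $|\zeta|\le2r/\lambda\le\rho/100$. The identity in (6) gives $h\varepsilon\le(|\xi|+\rho/100)^2$, so $|\xi|\ge0.98\rho$. Equation (4) becomes

$$\xi=h\int_{|x|>1/r}\frac{d\overline\mu_k(x)}{\xi+\zeta(x)}+o(r).$$

In particular $|\xi|\le2\rho$. Multiplying by $\xi$ and using $|\xi/(\xi+\zeta)-1|\le1/97$, we get $|\xi^2-\rho^2|\le\rho^2/20$. Since $\operatorname{Re}\xi>0$, we have $|\xi+\rho|\ge\rho$, and (11) follows.

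**Step 3: a pointwise inequality.** We have $F_{k+1}(\omega)-F_k(\omega)=\varphi(g(\omega,\overline X_k))$, where

$$g(\omega,x)=\operatorname{Re}\Big[\frac1{1-i\omega x}-\frac1D\Big]=\operatorname{Re}\frac{\omega\xi\beta}{(1-i\omega x)D}.$$

Let $\omega\in[r,R]$. By (11), $v\ge0.9|\xi|$, so $|1-i\omega x|\le|D|+\omega|\xi|\beta\le3|D|$. Also $\omega|\xi|\beta\le2A\bar\lambda(R^2+\omega^2x^2)$, so $D$ is close to $1$ when $\omega|x|$ is small. Thus there is $c_0=c_0(\lambda,\bar\lambda)\in(0,1]$ such that

$$|g|\le\frac{4\omega\rho\beta}{1+\omega^2x^2}\quad\text{for all }x,\qquad g\ge\tfrac12\omega\rho\beta\quad\text{if }\omega|x|\le c_0 .\tag{12}$$

Put $\sigma=c_0^2/10$ and

$$\Gamma(x)=\int_r^Rg(\omega,x)\,\omega^{\sigma-2}d\omega,\qquad \psi(x)=\int_r^R(f_\omega(x)-f_r(x))\,\omega^{\sigma-2}d\omega .$$

We claim that for all $x\in\mathbb R$,

$$\Gamma\ge\frac cJ\,\psi+c\,rR^\sigma\chi_r-Cr^{\sigma-1}e_r .\tag{13}$$

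Let $c_1=c_010^{-1/\sigma}$, and suppose first that $|x|\le c_1/r$. Then $y=\min(R,c_0/|x|)$ satisfies $y^\sigma\ge10r^\sigma$ for small $h$. Use the second bound of (12) on $[r,y]$ and the first on $[y,R]$. This gives

$$\Gamma\ge\rho\beta\Big(\frac{y^\sigma-r^\sigma}{2\sigma}-\frac{4y^\sigma}{c_0^2}\Big)\ge\frac{\rho\beta y^\sigma}{20\sigma}\ge r\beta y^\sigma .$$

Since $f_\omega\le\min(1,\omega^2x^2)$, we have $\psi\le Cx^2y^{1+\sigma}\le CJr\beta y^\sigma$. Since $y\ge c_0R/(1+|x|)$, we have $R^\sigma\chi_r\le C\beta y^\sigma$. These bounds prove (13) in this region.

Now suppose that $|x|>c_1/r$. Then $\operatorname{Re}D\ge cr^2x^2$. Each of $|g|$, $f_\omega-f_r$ and $\chi_r$ is therefore at most $C/(r^2x^2)\le Ce_r$. Together with $\int_r^\infty\omega^{\sigma-2}d\omega\le2r^{\sigma-1}$, this proves (13) here too.

**Step 4: summation.** Put $\Psi_k=\varphi(\psi(\overline X_k))$, so that $0\le\Psi_k\le2r^{\sigma-1}$. Its increment is
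$$\Psi_{k+1}-\Psi_k=\varphi(\Gamma(\overline X_k))-d_k\int_r^R\omega^{\sigma-2}d\omega .$$
By (10) and (13),

$$\Psi_{k+1}\ge(1+c/J)\Psi_k+c\,rR^\sigma\varphi(\chi_r(\overline X_k))-Cr^{\sigma-1}d_k .$$

Multiply by $(1+c/J)^{-(k-l+1)}$ and sum over the block. These weights have sum at least $cJ$. Also $(1+c/J)^{-K}\le e^{-c\Lambda^2}\le r^2$ by Lemma 6.3. Therefore

$$JrR^\sigma\min_k\varphi(\chi_r(\overline X_k))\le Cr^{1+\sigma}K\Lambda .$$

The minimum is thus at most $Ch^{\sigma/4}\Lambda^3$. Since $\chi_{r_k}\le\chi_r$, the proposition holds with $\delta=\sigma/5$. ∎

*Proof of Theorem 6.1.* Take $k$ from Proposition 6.4 with $T_2=T$. The additional hypothesis gives $\chi_r\ge\lambda(1-f_r)$. Hence, for all $n\ge k$,

$$1-F_n(\sqrt h)\le1-F_n(r_k)\le1-F_k(r_k)\le h^\delta/\lambda .$$

On $[-h^{-1/2},h^{-1/2}]$ we have $1-f_{\sqrt h}\ge\frac12$, which proves the estimate. The statements about the iterated limits follow from Section 5. ∎

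## 7 Examples

### 7.1 An elliptic equation started at zero

Let $b(x)=\sqrt{1+x^2}$ and $X_0=0$. Then $m'=(1+m)^2$, so $t_*=1$. By (8), fEMM has strong order $\frac12$ for every $T<1$. By Theorem 6.1, its law tends to $\delta_\infty$ for every $T>1$.

### 7.2 Kargin's explosive equation

Let $b(x)=x$, so that $t_*=1/\varphi(X_0^2)$. Assume that $X_0$ is invertible in $\mathcal A$, that its law is invariant under $x\mapsto-x$, and that $\sup_N\|(X_0^N)^{-1}\|<\infty$. For instance, $X_0$ may have law $\frac12(\delta_{-1}+\delta_1)$.

Let $\nu_T$ be the law of $X_0^{-1}-W_T$, which is symmetric. Put
$$P(\omega)=\int\frac{\omega}{\omega^2+y^2}\,d\nu_T(y),\qquad P_k(s)=F_k(s)/s .$$
Applying (2) with $B=X_0^{-1}+i\omega$ gives

$$P(\omega)=P_0\big(\omega+TP(\omega)\big).\tag{14}$$

This equation has only one nonnegative solution, because $P_0(\omega+Tp)/p$ is strictly decreasing in $p>0$. Since $P_0(s)\le1/s$, it also gives $P\le T^{-1/2}$. So $\nu_T$ has no atom at zero, and its image $\mu_T$ under $y\mapsto1/y$ is a probability measure on $\mathbb R\setminus\{0\}$.

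**Theorem 7.1.** Under these assumptions, with $h=T/n$:

1. For every $T>0$, $\ \lim_N\lim_n\overline\mu_n^N=\mu_T$.
2. For $0<T\le t_*$, $\ \lim_n\lim_N\overline\mu_n^N=\mu_T$.
3. For $T>t_*$, $\ \lim_n\lim_N\overline\mu_n^N=\frac12\delta_0+\frac12\delta_\infty$. More precisely, for each fixed $\omega>0$,
$$\varphi\Big(\frac1{1+\omega^2\overline X_n^2}\Big)=\frac12+O\Big(\frac{\log\log n}{\log n}\Big).$$

Part 1 is proved in Appendix A. The other parts rest on two lemmas. Put
$$H_k=1-F_k,\qquad U_k(\omega)=\tfrac12\varphi\big(\log(1+\omega^2\overline X_k^2)\big),\qquad \ell_k=\varphi(\log|\overline X_k|).$$
Then $\omega U_k'(\omega)=F_k(\omega)$. For $\omega>0$ and $v\ge0$, define $\alpha>\eta\ge0$ and $\theta$ by

$$\alpha-\eta=\omega,\qquad\alpha\eta=\omega v,\qquad\theta=\eta/\alpha .$$

**Lemma 7.2.** The solution of (4) at step $k$ is real. At this value $v$,

$$F_{k+1}(\omega)=\frac{F_k(\alpha)+\theta F_k(\eta)}{1+\theta},\qquad v^2=h\,\frac{F_k(\eta)+\theta F_k(\alpha)}{1+\theta}.\tag{15}$$

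In particular $\eta\le v\le\sqrt h$. The same $v$ attains the maximum in

$$U_{k+1}(\omega)=\max_{v\ge0}\Big[U_k(\alpha)+U_k(\eta)-\frac{v^2}{2h}\Big].\tag{16}$$

*Proof.* The law of $\overline X_k$ is symmetric by induction. Hence $\bar\xi$ also solves (4), and $\xi=v$ by uniqueness. Now $D=(1-i\alpha x)(1+i\eta x)$, and

$$\frac1D=\frac1{1+\theta}\Big(\frac1{1-i\alpha x}+\frac\theta{1+i\eta x}\Big),\qquad\frac{\omega vx^2}{D}=1-\frac1{1-i\alpha x}-\frac1{1+i\eta x}+\frac1D .$$

Taking traces and using (4) and (5) gives (15).

The bracket in (16) equals $\varphi(\log|D|)-v^2/(2h)$. Its derivative in $v$ is $\varphi(\omega x^2/D)-v/h$. This is positive at $0$, negative for large $v$, and zero only at the solution of (4), which is therefore the unique maximizer. By the envelope theorem, $\omega\,\partial_\omega$ of the maximum equals $1-\varphi(1/D)=F_{k+1}(\omega)$. Both sides of (16) vanish as $\omega\to0$, so they agree. ∎

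**Lemma 7.3.** If $hm_0\le1$, then for every $k\ge0$,

$$\frac\Lambda2-\ell_0\le\int_{\sqrt h}^\infty H_k(\omega)\frac{d\omega}\omega\le\frac\Lambda2-\ell_0+2 .\tag{17}$$

*Proof.* Define

$$a_k=\max_{s\ge0}\Big[U_k(s)-\frac{s^2}{2h}\Big],\qquad\tilde a_k=\max_{s\ge0}\Big[U_k(s)-\frac{4s^2}{2h}\Big].$$

Both maxima are attained in $[0,\sqrt h]$, because $F_k\le1$. Since $U_0(s)\le m_0s^2/2$, we have $a_0=\tilde a_0=0$.

Subtract $\log\omega$ in (16) and let $\omega\to\infty$. Then $\alpha/\omega\to1$ and $\eta\to v$, uniformly for $v\le\sqrt h$. By induction every $\ell_k$ is finite, and

$$\ell_{k+1}=\ell_k+a_k .\tag{18}$$

We next show that

$$a_{k+1}\ge2a_k,\qquad\tilde a_{k+1}\le a_k+\tilde a_k .\tag{19}$$

The first inequality is clear if $a_k=0$. Otherwise take $\omega=v=s$ in (16), where $s$ attains $a_k$. Then $\alpha\eta=s^2$, and the claim follows from
$$(1+\alpha^2x^2)(1+\eta^2x^2)\ge(1+s^2x^2)^2 .$$
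For the second inequality, write $z=\eta/\omega$. Then

$$v^2+4\omega^2-\alpha^2-4\eta^2=\omega^2(z-1)^2(z+1)(z+3)\ge0 .$$

So (16) gives
$$U_{k+1}(\omega)-\frac{4\omega^2}{2h}\le\Big[U_k(\alpha)-\frac{\alpha^2}{2h}\Big]+\Big[U_k(\eta)-\frac{4\eta^2}{2h}\Big]\le a_k+\tilde a_k .$$

By (18) and (19), $a_k-\ell_k$ is nondecreasing and $\tilde a_k-\ell_k$ is nonincreasing. Since $a_k\le U_k(\sqrt h)\le\tilde a_k+2$, we obtain
$$-\ell_0\le U_k(\sqrt h)-\ell_k\le2-\ell_0 .$$
The integral in (17) equals $\Lambda/2+U_k(\sqrt h)-\ell_k$. ∎

*Proof of Theorem 7.1, part 2.* Here $m_{k+1}=m_k+hm_k^2$, so $1/m_k\ge t_*-kh\ge(n-k)h$.

Fix $\omega>0$ and put $\omega_{n-1}=\omega$. For $k=n-2,\dots,0$, apply Lemma 7.2 at step $k$ with argument $\omega_{k+1}$, and call the resulting $\alpha,\eta,\theta$ by the names $\omega_k,\eta_k,\theta_k$. Let $p_k=P_k(\omega_k)\le1/\omega$. Then (15) reads

$$p_{k+1}=\frac{p_k+\theta_k^2P_k(\eta_k)}{1-\theta_k^2},\qquad\eta_k\frac{1+\theta_k}{(1-\theta_k)^2}=hp_k+hP_k(\eta_k).$$

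We have $hP_k(\eta_k)\le hm_k\eta_k\le\eta_k/(n-k)\le\eta_k/2$. It follows that $\eta_k\le2h/\omega$, that $\theta_k=O(h)$, and that $P_k(\eta_k)=O(1/(n-k))$. Summing over $k$ gives
$$p_k=p_0+O(h),\qquad\omega_0=\omega+Tp_0+O(h\Lambda).$$
Every limit point of $p_0=P_0(\omega_0)$ therefore solves (14). Hence
$$F_{n-1}(\omega)\to\omega P(\omega)=\int f_\omega\,d\mu_T .$$
By (15), the last step changes $F(\omega)$ by at most $2\sqrt h/\omega$. The integrals of the $f_\omega$ determine a symmetric law, so $\overline\mu_n\to\mu_T$. ∎

*Proof of Theorem 7.1, part 3.* **Step 1: at most half of the mass is trapped.** By (15), $H_{j+1}(\omega)\le H_j(\omega)+\sqrt h/\omega$. Also $H_0(\omega)\le C/\omega^2$. So, for $j\le n$, the part of the integral (17) above $h^{-1/2}$ is bounded. The remaining range has logarithmic length $\Lambda$, and $H_j$ is decreasing. Hence

$$H_j(\sqrt h)\ge p:=\tfrac12-C/\Lambda\qquad(j\le n).\tag{20}$$

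**Step 2: the trap is large.** Let $s_0=e^{3+|\ell_0|}$. The upper bound in (17) gives
$$H_j(s_0)\,(\Lambda/2+\log s_0)\le\Lambda/2+\log s_0-1,$$
so $F_j(s_0)\ge1/\Lambda$ for all $j$.

Take $k$ from Proposition 6.4 with $t_*<T_1<T_2<T$, and put $r=r_k$. Since $f_{s_0}-f_r\le s_0^2\chi_r$, we get $F_k(r)\ge1/(2\Lambda)$. Thus $r\ge c\sqrt{h/\Lambda}$.

At every step $j\ge k$ and for every $\omega\ge r$, we have $\eta\ge r$. Indeed, if $\eta<r\le r_j$, then (15) gives $v^2\ge hF_j(\eta)\ge A^2\eta^2$. So $\alpha/\omega=v/\eta\ge2$, which means $\eta\ge\omega\ge r$, a contradiction.

**Step 3: lower bound.** Let $\omega_n=\omega\ge\sqrt h$, and define $\omega_j,\eta_j,\theta_j$ backwards down to $j=k$ as in part 2. Since $\eta_j\le\sqrt h$, (15) and (20) give

$$p-H_{j+1}(\omega_{j+1})\le\frac{p-H_j(\omega_j)}{1+\theta_j}.$$

Moreover $\theta_j\le\frac12$, so
$$(1+\theta_j)^{-1}\le(1-\theta_j)^{1/2}=(\omega_{j+1}/\omega_j)^{1/2}.$$
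By Step 2, $\omega_k\ge(n-k)r\ge c\gamma$, where $\gamma=(h\Lambda)^{-1/2}$. Multiplying the factors gives

$$H_n(\omega)\ge\tfrac12-C/\Lambda-C\sqrt{\omega/\gamma}\qquad(\omega\ge\sqrt h).\tag{21}$$

**Step 4: upper bound.** Fix $\omega>0$. In (17), use monotonicity on $[\sqrt h,\omega]$ and (21) on $[\omega,\gamma]$. This gives

$$H_n(\omega)\log\frac\omega{\sqrt h}+\frac12\log\frac\gamma\omega\le\frac\Lambda2+C .$$

Since $\log(\gamma/\sqrt h)=\Lambda-\frac12\log\Lambda$, we obtain $H_n(\omega)\le\frac12+O(\log\Lambda/\Lambda)$. Together with (21), this is the stated estimate.

Any limit point $\mu$ of $\overline\mu_n$ therefore satisfies $\int(1+\omega^2x^2)^{-1}d\mu=\frac12$ for all $\omega>0$. Letting $\omega\to0$ and $\omega\to\infty$ gives $\mu(\mathbb R)=\mu(\{0\})=\frac12$. ∎

*Remark.* Kargin [8, Proposition 3.9] starts from a scalar, which Theorem 7.1 does not cover. Proposition 6.4 does apply to every $X_0\ne0$. It shows that each time interval after $t_*$ contains a step at which the law of fEMM is asymptotically concentrated on $\{0,\infty\}$. We do not determine the limit at a fixed time without symmetry.

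## 8 Conclusions

For the elliptic equations of Theorem 6.1, the range of fEMM ends at the explosion time. The method has strong order $\frac12$ before it and loses all spectral mass after it. Kargin's equation with symmetric data shows that the limits can fail to commute even when the matrix solutions are global and both iterated limits exist. The assumption in [12] that the free solution exists on the whole time interval therefore cannot be replaced by these weaker conditions, even for globally Lipschitz coefficients and convergence in distribution.

## Appendix A. The Large-N Limit of the Explosive Equation

We prove part 1 of Theorem 7.1 and drop the superscript $N$ from the matrices. For $b(x)=x$ we have $\|X-M_1\|\le\frac12$, so (7) gives

$$\mathbb E\int_0^T\big[(\operatorname{tr}X_t)^2+\operatorname{tr}(X_t^2)/N\big]dt\le C.\tag{22}$$

While $X_t$ is invertible, Itô's formula for $Y_t=X_t^{-1}$ gives

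$$Y_t=Y_0-W_t+c_tI+Z_t,\qquad c_t=\int_0^t\operatorname{tr}X_s\,ds,\qquad Z_t=\frac1N\int_0^tX_s\,ds .$$

The right side is pathwise bounded on $[0,T]$, so $X_t$ stays invertible. The proportion of positive eigenvalues is therefore constant in time, and it tends to $\frac12$ as $N\to\infty$. By (22), $c_T$ is tight and $\mathbb E\operatorname{tr}Z_T^2\le C/N$.

Itô's formula also gives
$$d\operatorname{tr}\log|Y_t|=-\operatorname{tr}(X_t\,dW_t)+\tfrac12\big[(\operatorname{tr}X_t)^2+\operatorname{tr}(X_t^2)/N\big]dt .$$
The martingale term has variance $2N^{-2}\,\mathbb E\int_0^T\operatorname{tr}X_t^2\,dt\le C/N$. By Cauchy–Schwarz,

$$\operatorname{tr}\log|Y_T|\ge-\ell_0+\frac{c_T^2}{2T}-o_{\mathbb P}(1).\tag{23}$$

By asymptotic freeness and the Hoffman–Wielandt inequality [1], the empirical distribution of $Y_T-c_TI$ converges in probability to $\nu_T$ in the quadratic Wasserstein distance. Take any subsequence along which $c_T$ converges in law. By Skorokhod's representation theorem [3], we may assume that $c_T\to c$ and that all these convergences hold almost surely. It suffices to show that $c=0$.

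The eigenvalue count gives $\nu_T((-c,\infty))\le\frac12$ and $\nu_T((-\infty,-c))\le\frac12$. Since $\nu_T$ is symmetric and has no atom at zero,

$$\nu_T\big((-|c|,|c|)\big)=0.\tag{24}$$

Suppose that $T\ge t_*$ and $c\ne0$. Then $\kappa=\int y^{-2}d\nu_T$ is finite. Dividing (14) by $\omega$ and letting $\omega\to0$ gives $\kappa=m_0(1+T\kappa)$. This is impossible, since $Tm_0\ge1$.

Suppose that $T<t_*$. Apply (18) to a single free step of size $T$, for which $a_0=0$. This step has the form $X_0(X_0^{-1}+S)X_0$. Multiplicativity of the Fuglede–Kadison determinant [4], [9, Section 3.2] therefore gives $\int\log|y|\,d\nu_T=-\ell_0$. By (23), upper semicontinuity, symmetry and (24),

$$-\ell_0+\frac{c^2}{2T}\le\int\log|y+c|\,d\nu_T=\frac12\int\log(y^2-c^2)\,d\nu_T\le-\ell_0 .$$

So $c=0$ in both cases. The empirical distribution of $Y_T$ thus converges in probability to $\nu_T$, and that of $X_T$ to $\mu_T$. ∎

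## References

[1] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[2] P. Biane and R. Speicher, *Stochastic calculus with respect to free Brownian motion and analysis on Wigner space*, Probab. Theory Related Fields 112 (1998), 373–409.

[3] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[4] B. Fuglede and R. V. Kadison, *Determinant theory in finite factors*, Ann. of Math. 55 (1952), 520–530.

[5] I. Gyöngy, *A note on Euler's approximations*, Potential Anal. 8 (1998), 205–216.

[6] J. W. Helton, R. Rashidi Far and R. Speicher, *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, Int. Math. Res. Not. (2007), rnm086.

[7] M. Hutzenthaler, A. Jentzen and P. E. Kloeden, *Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients*, Proc. R. Soc. A 467 (2011), 1563–1576.

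[8] V. Kargin, *On free stochastic differential equations*, J. Theoret. Probab. 24 (2011), 821–848; arXiv:1101.2697.

[9] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*, Springer, 2002.

[10] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.

[11] Y. Niu, J. Wei, Z. Yin and D. Zeng, *Stochastic theta methods for free stochastic differential equations*, arXiv:2402.04094.

[12] G. Schlüchtermann and M. Wibmer, *Numerical solution of free stochastic differential equations*, arXiv:2210.00348.

[13] G. Schlüchtermann and M. Wibmer, *On Milstein-type methods for free stochastic differential equations*, arXiv:2502.11233.

[14] J. Wei and Z. Yin, *Matrix approximation of free stochastic differential equations*, arXiv:2612.18397.
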